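# Long-Run Persuasion of Maximum-Likelihood Receivers: When redundant bad news matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient Sender commits to a stationary information structure in order to induce short-lived Receivers to buy. Only a purchase reveals the state. Receivers compare the structure they currently use with every structure that has the same signal distribution, and they switch to a best-fitting one when the likelihood ratio exceeds a threshold. With two states, every one-shot optimal structure fails completely: purchases stop almost surely, at every threshold. Nevertheless, with any finite number of states, the Sender can come arbitrarily close to the Bayesian persuasion value at all thresholds at once, provided ties among best-fitting structures are broken in favor of either player or uniformly at random. He does so by splitting bad news into many labels with the same meaning. With two states and ties broken in favor of either player, the smallest loss with $n$ signals has exact order $(\log n)/n$. Some condition on ties is necessary: under maximum-entropy tie-breaking, full disclosure can be optimal.

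## I. Introduction

A seller (the Sender, "he") installs a quality test and describes it truthfully. Buyers (Receivers, each "she") purchase the products that pass. After a run of bad purchases they conclude that a pass means less than the seller claimed, and they stop buying. No further evidence arrives, so the mistake is never corrected. How should the seller design the test?

Ko (2025) studies this question when Receivers have one rival explanation, namely that signals are uninformative. He shows that the one-shot optimum of Kamenica and Gentzkow (2011), called BP-optimal, can then be worse than full disclosure. He leaves open what happens when rivals may be informative, and when Receivers choose among many rivals by maximum likelihood.

We take up both questions by admitting *every* structure with the announced signal distribution. Receivers keep their current structure until another is more than $\alpha$ times as likely, and then adopt a best-fitting one. There are finitely many states and two actions. The Sender prefers a purchase, only a purchase reveals the state, and Receivers would not buy under the prior.

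This much doubt appears fatal to persuasion. With two states, every BP-optimal structure earns zero in the long run, however large $\alpha$ is (**Proposition 1**).

Our main result is that the BP *value* survives (**Theorem 1**). Suppose ties among best-fitting structures are broken in favor of the Sender, in favor of the Receiver, or uniformly at random. Then a patient Sender can come arbitrarily close to the BP value, using one structure for all $\alpha\ge1$. Under these rules, more doubt can help him. In Ko's example with $\alpha<1.4$, the single uninformative rival holds long-run sales to $0.3$. Against all rivals, they can approach $0.6$.

The Sender achieves this by reporting bad news under many interchangeable labels. Receivers know the prior and the signal frequencies. If they come to think that few good products pass, they must think that the missing good products are among those that fail. A structure that places them behind particular labels leads Receivers to try those labels, and each trial confirms that the label is bad. Once many labels have been checked, it is very hard to explain the data without believing the good news.

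The extra labels convey no information about the state, yet with two states no bounded number of signals suffices. If ties favor either player, the smallest loss with $n$ signals is then of order $(\log n)/n$, and the lower bound holds for every tie-breaking rule (**Theorem 2**). Finally, Theorem 1 cannot hold for all rules. If Receivers spread unexplained probability evenly, full disclosure is optimal in the two-state problem of maximizing sales when the prior and the threshold are low (**Proposition 2**).

Section II presents the model, Section III the results, and Section IV their limits. Proofs are in Appendix A.

### Relevant Literature

The closest paper is Ko (2025), from which we take the stationary commitment, the censored feedback, and the proposal to study maximum-likelihood switching. The threshold rule is due to Ba (2026), who notes that overfitting can unseat even a correct model when rivals are numerous. Ba et al. (2026) use the rule in a problem where the Sender wants a wrong model to be adopted. The restriction to a fixed signal distribution comes from Lin and Liu (2024). Best and Quigley (2024) and Arcaklioglu and Eksin (2026) study long-run credibility without commitment. Direct recommendations are known to be insufficient for some other non-standard Receivers (Yang and Zhang, 2024; Rosenthal, 2025).

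Our Receivers act as a greedy bandit algorithm, and their trap is a form of incomplete learning (Rothschild, 1974; Banihashem et al., 2023). Slivkins, Xu and Zuo (2025) characterize when greedy learning can fail in a given finite model class. They also observe that a known sum of mean rewards can replace exploration, which is the accounting idea used here. In our model the uninformative structure is always a self-confirming trap, and the question is how unlikely a designer can make it.

Our mechanism is also related to the exploration generated by many arms (Bayati et al., 2020) and by optimistically biased likelihoods (Kumar and Becker, 1982). Here optimism, when present, only resolves exact ties. Unlike the designers in Kremer, Mansour and Perry (2014) and Che and Hörner (2018), our Sender neither hides the history nor responds to it.

## II. Model

### A. Setup

States are drawn independently across periods from a full-support prior $\mu_0$ on a finite set $\Omega$. Each Receiver either buys or does not. A purchase in state $\omega$ pays her $u(\omega)$ and pays the Sender $v(\omega)>0$. Otherwise both get zero.

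The numbers $u(\omega)$ are distinct and nonzero, so a purchase reveals the state. We scale them so that $|u(\omega)|\le1$. The *good* states $\Omega^+$ have $u>0$, and the *bad* states $\Omega^-$ have $u<0$. We assume $\Omega^+\neq\emptyset$ and $u\cdot\mu_0<0$.

The Sender commits once to an information structure with a finite signal set $S$. We describe it by joint probabilities $p_s(\omega)=\Pr(s,\omega)$. Signal $s$ has probability $\pi_s=\sum_\omega p_s(\omega)>0$ and posterior $P_s=p_s/\pi_s$. The BP value is

$$V^*=\max\{v\cdot m:\ 0\le m\le\mu_0,\ u\cdot m\ge0\}. \tag{1}$$

When there are two states, we call the good one $H$ and the bad one $L$. We then write $\mu_0$ for the prior probability of $H$, $\theta_s$ for $P_s(H)$, and $\mu^*>\mu_0$ for the posterior at which a Receiver is indifferent.

### B. Rival Structures and History

Receivers know the prior and the signal distribution. They entertain every structure in

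$$\mathcal X=\Big\{x\ge0:\ \sum_\omega x_s(\omega)=\pi_s\ \text{for all }s,\quad \sum_s x_s=\mu_0\Big\}.$$

This set contains the truth $p$ and Ko's rival $x_s=\pi_s\mu_0$. Signal $s$ is **active** under $x$ if $u\cdot x_s\ge0$. A Receiver who uses $x$ buys exactly after its active signals.

Past signals, actions and Receiver payoffs are public. Let $k_t(s,\omega)$ count the purchases before date $t$ that followed $s$ and revealed $\omega$, and let $k_{t,s}=\sum_\omega k_t(s,\omega)$. A signal is **tried** if $k_{t,s}>0$. A period without a purchase is equally likely under all $x\in\mathcal X$. The log-likelihood of $x$ relative to $p$ is therefore

$$\ell_t(x)=\sum_s\ell_{t,s}(x_s),\qquad \ell_{t,s}(x_s)=\sum_{\omega:\,k_t(s,\omega)>0}k_t(s,\omega)\log\frac{x_s(\omega)}{p_s(\omega)}.$$

A maximizer of $\ell_t$ on $\mathcal X$ is **best-fitting**.

### C. The Receivers' Switching Rule

Fix $\alpha\ge1$. The perceived structure starts at $x^1=p$. Receiver $t$ keeps $x^{t-1}$ unless some rival is more than $\alpha$ times as likely. In that case she switches to a best-fitting structure. At every date, then,

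$$\ell_t(x^t)\ge\max_{\mathcal X}\ell_t-\log\alpha. \tag{2}$$

A *tie-breaking rule* selects the new structure from the best-fitting ones. It may be random and may depend on the past. It is applied only at a switch.

**Definition 1.** A rule is **optimistic** if it always maximizes the Sender's period payoff $\sum_{s\text{ active under }x}v\cdot p_s$, or always maximizes the Receiver's perceived payoff $\sum_s\max\{u\cdot x_s,0\}$. It is **uniform** if it makes a fresh uniform draw from the polytope of best-fitting structures.

### D. Sender's Problem

Let $v_t$ be the Sender's realized payoff at date $t$. Given the tie-breaking rule, the patient Sender chooses $p$ to maximize

$$W_\alpha(p)=\limsup_{\delta\uparrow1}\,(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E[v_t].$$

## III. Analyses

### A. What Receivers learn

The data determine only part of a best-fitting structure. Let $\mathcal T(w,z)$ denote the set of nonnegative matrices with row sums $w$ and column sums $z$.

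**Lemma 1.** *At any date, all best-fitting structures agree on the pairs $(s,\omega)$ with $k_t(s,\omega)>0$. Let $y$ contain these common entries, with zeros elsewhere. Put $w_s=\pi_s-\sum_\omega y_s(\omega)$ and $z=\mu_0-\sum_sy_s$. The set of best-fitting structures is $y+\mathcal T(w,z)$.*

Thus $z$ is the probability that the data leave unassigned, and $w_s$ is the room for it at signal $s$.

Let $I$ be the random set of signals that are followed by infinitely many purchases.

**Lemma 2.** *For every $p$, $\alpha$ and tie-breaking rule, almost surely $x^t_s\to p_s$ for all $s\in I$, and each $s\notin I$ is active only finitely often. Consequently,*

$$W_\alpha(p)\le\sum_s\Pr(s\in I)\,v\cdot p_s\le V^*. \tag{3}$$

*If no signal has $u\cdot p_s=0$, the first inequality is an equality and the upper limit defining $W_\alpha(p)$ is a limit.*

### B. When the Sender uses a BP-optimal structure

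**Proposition 1.** *Suppose there are two states and $p$ is BP-optimal. For every $\alpha\ge1$ and every tie-breaking rule, only finitely many purchases occur almost surely. Hence $W_\alpha(p)=0$.*

A BP-optimal structure leaves buyers indifferent. Sampling error eventually makes some slightly worse posterior more than $\alpha$ times as likely, and any worse posterior ends purchases after that signal.

### C. When bad news has many labels

#### *Seller–buyer example*

Take Ko's example, with $\mu_0=0.3$, $u(H)=1$, $u(L)=-1$ and $v\equiv1$. Then $V^*=0.6$, while full disclosure earns $0.3$. Consider the following conditional probabilities.

| | pass | fail$_1$ | $\cdots$ | fail$_N$ |
|---|---|---|---|---|
| $H$ | $1$ | $0$ | $\cdots$ | $0$ |
| $L$ | $\frac37(1-\Delta)$ | $\frac{4+3\Delta}{7N}$ | $\cdots$ | $\frac{4+3\Delta}{7N}$ |

A rival under which "pass" is inactive must move good-state probability of order at least $\Delta$ to the fail labels. If some label is untried and $N\Delta$ is large, a best-fitting structure can fill that label with good products. Optimistic Receivers therefore cannot stop buying until they have tried every label.

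After that, moving the same probability to the labels costs log-likelihood of order $N\Delta$. Evidence against "pass" is exponentially unlikely ever to be that strong. The seller can therefore let $\Delta$ vanish as $N$ grows.

#### *The general construction*

Let $m$ solve (1). Then $m=\mu_0$ on $\Omega^+$ and $u\cdot m=0$, since otherwise some coordinate of $m$ could be increased. Put

$$\Gamma=\sum_{h\in\Omega^+}u(h)\mu_0(h)=\sum_{b\in\Omega^-}|u(b)|\,m(b).$$

Let $e_\omega$ be the unit vector of state $\omega$. For $\Delta\in(0,1/2]$ and positive integers $M,N$, define $p^{\Delta,M,N}$ as follows.

For each good $h$ and each bad $b$ with $m(b)>0$, there are $M$ **pass signals** $s$ with

$$p_s=\frac{\mu_0(h)\,m(b)}{M\Gamma}\Big(|u(b)|\,e_h+(1-\Delta)\,u(h)\,e_b\Big).$$

For each bad $b$, there are $N$ **fail labels** $f$ with

$$p_f=\frac{\mu_0(b)-(1-\Delta)m(b)}{N}\,e_b.$$

These vectors sum to $\mu_0$. Buying is strictly optimal after every pass signal, and the Sender's one-shot payoff is at least $(1-\Delta)V^*$.

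**Theorem 1.** *For every $\varepsilon>0$ there are $\Delta,M,N$ such that*

$$W_\alpha(p^{\Delta,M,N})\ge V^*-\varepsilon$$

*for all $\alpha\ge1$, under every optimistic rule and under the uniform rule. Under each of these rules, $\sup_pW_\alpha(p)=V^*$ at every threshold.*

Two features go beyond the example. First, with several bad states, a Receiver could explain disappointing purchases by exchanging mildly bad products for very bad ones. That would make no fail label attractive. Giving each pass signal only one good and one bad state lets us deal with such explanations. Second, the $M$ copies protect against a uniform draw that happens to make every signal inactive. Optimistic rules need only $M=1$.

**Remark 1.** The first-purchase argument in Ko's Proposition 3 applies to every structure. Take two states, $v\equiv1$, his single uninformative rival, and $\alpha<(1-\mu_0)/(1-\mu^*)$. A first purchase of low quality ends all purchases. If $B$ is the set of signals that induce buying, long-run sales are therefore at most $\sum_{s\in B}\pi_s\theta_s\le\mu_0$. Under the rules of Theorem 1, admitting all rivals raises the Sender's value to $\mu_0/\mu^*$.

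### D. How many signals are needed

Let $W_\alpha^{(n)}$ be the supremum of $W_\alpha(p)$ over all structures with at most $n$ signals.

**Theorem 2.**

*(i) There is $C$, depending only on the prior and payoffs, such that under every optimistic rule, for all $\alpha\ge1$ and $n\ge2$,*

$$V^*-W_\alpha^{(n)}\le C\,\frac{\log n}{n}.$$

*(ii) Suppose there are two states. For each $\alpha\ge1$ there is $c_\alpha>0$ such that under every tie-breaking rule, for all $n\ge2$,*

$$V^*-W_\alpha^{(n)}\ge c_\alpha\,\frac{\log n}{n}.$$

Part (ii) covers arbitrary posteriors and signal probabilities. Receivers stop testing a signal once it looks bad, so they gather only limited evidence about bad news. We show that along every history, the marginal likelihood cost of placing good-state probability elsewhere is $O(n)$. A signal whose posterior exceeds $\mu^*$ by a small margin $\Delta$ is then abandoned with probability at least of order $e^{-O(n\Delta)}$. Balancing this risk against the cost of the margin gives the rate.

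### E. When Receivers spread probability evenly

The **maximum-entropy rule** selects the best-fitting structure with the largest Shannon entropy. It gives all untried signals the same posterior.

**Proposition 2.** *Suppose there are two states, $v\equiv1$, $\mu_0\le\mu^*/3$ and $\alpha<1/(1-\mu^*)$. Under the maximum-entropy rule, full disclosure is optimal and the Sender's value is $\mu_0$.*

For these parameters, the way Receivers fill in what they have not tested decides whether the Sender's value is the full-disclosure value or the BP value.

## IV. Discussion

Maximum-likelihood switching separates the value of Bayesian persuasion from its usual implementation. With two states, every BP-optimal structure is abandoned. Yet under optimistic or uniform tie-breaking, a slightly more informative structure with redundant labels earns almost the full value. Labels that add no information in one period determine what later Receivers will check.

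The results have limits. They concern the patient limit, and we do not bound the patience required. For the uniform rule we prove convergence to $V^*$ but not its rate. The proofs use two actions and the exact revelation of the state by a purchase. With noisy outcomes one trial would no longer confirm a fail label, and we do not know the Sender's value in that case.

## Appendix A. Proofs

Write $d=|\Omega|$ and $\pi(U)=\sum_{s\in U}\pi_s$. As is standard for bandits, give each signal $s$ an independent sequence of i.i.d. draws from $P_s$, and let the $j$th purchase after $s$ reveal the $j$th draw. This does not change the law of the history. Let $\hat P_{s,j}$ be the empirical distribution of the first $j$ draws. When $k_{t,s}=j\ge1$,

$$\ell_{t,s}(x_s)=j\big[\mathrm{KL}(\hat P_{s,j}\|P_s)-\mathrm{KL}(\hat P_{s,j}\|x_s/\pi_s)\big]. \tag{A1}$$

We use three standard facts:

- Pinsker's inequality: $\mathrm{KL}(q\|q')\ge\frac12\|q-q'\|_1^2$.
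- The Chernoff bound for two-point distributions: $\Pr\big(j\,\mathrm{KL}(\hat P_{s,j}\|P_s)\ge a\big)\le2e^{-a}$.
- Lévy's conditional Borel–Cantelli lemma: almost surely, adapted events occur infinitely often if their conditional probabilities have infinite sum.

We also use the following **repair** of a structure on a nonempty set $U$. Suppose $x\in\mathcal X$ and $\sum_Ux_s\ge(1-\epsilon)\sum_Up_s$ coordinatewise, with $0\le\epsilon<1$. Leave $x$ unchanged outside $U$, and for $s\in U$ set

$$x'_s=(1-\epsilon)p_s+\frac{\pi_s}{\pi(U)}\sum_{s'\in U}\big(x_{s'}-(1-\epsilon)p_{s'}\big).$$

Then $x'\in\mathcal X$, and

$$\ell_{t,s}(x'_s)\ge k_{t,s}\log(1-\epsilon)\quad\text{for } s\in U. \tag{A2}$$

### A.1: Proof of Lemma 1

The function $\ell_t$ depends only on the observed entries and is strictly concave in them. All maximizers therefore share these entries and lie in $y+\mathcal T(w,z)$. Conversely, each element of that set lies in $\mathcal X$ and has observed entries at least as large as those of $y$. Since $\ell_t$ is increasing in those entries, it is a maximizer. ∎

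### A.2: Proof of Lemma 2

An active signal $s$ produces a purchase with conditional probability $\pi_s$. By Borel–Cantelli, a signal that is active infinitely often belongs to $I$.

Suppose $x^t\to x^*$ along a subsequence and that $J=\{s\in I:x^*_s\ne p_s\}$ is nonempty. Let $U=J\cup I^c$. Since $x^*=p$ outside $U$, we have $\sum_Ux^t_s\to\sum_Up_s$. We can thus repair $x^t$ on $U$ with $\epsilon\to0$.

By (A1), the strong law and Pinsker's inequality, there is $c>0$ such that eventually $\ell_{t,s}(x^t_s)\le-c\,k_{t,s}$ for $s\in J$. For $s\notin I$, the counts are bounded and $\ell_{t,s}$ is bounded above. By (A2), the log-likelihood gain from the repair tends to infinity. This contradicts (2), so $x^t_s\to p_s$ on $I$.

It follows that $u\cdot p_s\ge0$ for $s\in I$, so $\sum_Ip_s$ is feasible in (1). Moreover,

$$\mathbb E[v_t]=\sum_s\Pr(s\text{ is active at }t)\,v\cdot p_s.$$

Signals outside $I$ are eventually inactive, and signals in $I$ with $u\cdot p_s>0$ are eventually always active. The remaining claims follow by bounded convergence. ∎

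### A.3: Proof of Proposition 1

**Lemma A1.** *The following holds almost surely. Suppose $s\in I$ has posterior $\theta e_h+(1-\theta)e_b$ with $h\ne b$ and $0<\theta<1$, and $\sum_{s'\notin I}p_{s'}(b)>0$. Then at infinitely many purchases after $s$, the perceived posterior is not of the form $qe_h+(1-q)e_b$ with $q\ge\theta$.*

*Proof.* Choose $A>0$ with $2A^2>\log\alpha$. By the law of the iterated logarithm, $\hat\theta_j:=\hat P_{s,j}(h)\le\theta-A/\sqrt j$ for infinitely many $j$. Take such a $j$, large, and suppose the perceived posterior at the $(j+1)$st purchase has the stated form.

By Lemma 2 and the strong law, $q-\hat\theta_j=o(1)$. Lemma 2 also gives some $s'\notin I$ with $x^t_{s'}(b)$ bounded away from zero. Move mass $\pi_s(q-\hat\theta_j)$ from $(s,h)$ to $(s,b)$, and the same mass from $(s',b)$ to $(s',h)$. The result lies in $\mathcal X$.

The log-likelihood at $s$ rises by $j\,\mathrm{KL}(\hat\theta_j\|q)\ge2A^2$. At $s'$, whose counts are bounded, it falls by at most $o(1)$. This contradicts (2). ∎

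With two states, put $\bar v=v(H)+v(L)(1-\mu^*)/\mu^*$, so that $V^*=\bar v\mu_0$. Let $B=\{s:\theta_s\ge\mu^*\}$. Since $\sum_s\pi_s\theta_s=\mu_0$,

$$V^*-\sum_{s\in B}v\cdot p_s=\bar v\sum_{s\notin B}\pi_s\theta_s+\frac{v(L)}{\mu^*}\sum_{s\in B}\pi_s(\theta_s-\mu^*). \tag{A3}$$

A BP-optimal structure therefore has only the posteriors $0$ and $\mu^*$. Signals with posterior $0$ exist because $\mu_0<\mu^*$, and they lie outside $I$. Every purchase requires a perceived posterior of at least $\mu^*$, so Lemma A1 excludes the other signals from $I$. Thus $I=\emptyset$. ∎

### A.4: Proof of Theorem 1

Let $p=p^{\Delta,M,N}$. Denote the two states of a pass signal $s$ by $h_s,b_s$, and the state of a fail label $f$ by $b_f$. Fail labels lie outside $I$ by Lemma 2.

#### *Preliminary bounds*

Put $u_0=\min_\omega|u(\omega)|$ and $\kappa=u_0\Delta/8$. There is $\rho\in(0,1]$, depending only on the prior and payoffs, such that all pass signals $s$ and fail labels $f$ satisfy

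$$\rho/M\le\pi_s\le1/M,\qquad u\cdot p_s\ge4\kappa\pi_s,\qquad \pi_f\le1/N.$$

Call a pass signal $s$ **secure** under $x$ if $x_s(h_s)\ge p_s(h_s)-\kappa\pi_s$ and $x_s$ has mass at most $\kappa\pi_s$ outside $\{h_s,b_s\}$. The vector $x_s$ is then obtained from $p_s$ by a net transfer of at most $\kappa\pi_s$ from $h_s$ to $b_s$, and a transfer of at most $\kappa\pi_s$ from $b_s$ to other states. These transfers lower the Receiver's payoff by at most $2\kappa\pi_s$ and $\kappa\pi_s$ respectively. A secure signal thus has $u\cdot x_s\ge\kappa\pi_s$.

For each pass signal define

$$Z_s=\max\Big\{0,\ \sup_{j\ge1}2j\big[\mathrm{KL}(\hat P_{s,j}\|P_s)-\kappa^2\big]\Big\}.$$

Summing the Chernoff bound over $j$ gives, for $a\ge0$,

$$\Pr(Z_s>a)\le2\kappa^{-2}e^{-a/2},\qquad \mathbb EZ_s\le4\kappa^{-2}. \tag{A4}$$

If $u\cdot x_s\le0$, then $\|x_s/\pi_s-P_s\|_1\ge4\kappa$. By Pinsker's inequality, the two divergences in (A1) then sum to at least $4\kappa^2$. Hence

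$$u\cdot x_s\le0\quad\Longrightarrow\quad\ell_{t,s}(x_s)\le Z_s-2\kappa^2k_{t,s}. \tag{A5}$$

Next, let $U$ consist of all fail labels and a set $D$ of pass signals. Suppose $\sum_Ux_s=\sum_Up_s$ and $u\cdot x_s\le0$ on $D$. Then $\sum_fu\cdot(x_f-p_f)\ge4\kappa\pi(D)$. Since $\|x_f-p_f\|_1=2(\pi_f-x_f(b_f))$,

$$\sum_f\big(\pi_f-x_f(b_f)\big)\ge2\kappa\,\pi(D). \tag{A6}$$

Finally, for every $x\in\mathcal X$ and every tried fail label,

$$-\ell_{t,f}(x_f)\ge-\log\frac{x_f(b_f)}{\pi_f}\ge1-\frac{x_f(b_f)}{\pi_f}\ge N\big(\pi_f-x_f(b_f)\big). \tag{A7}$$

#### *Abandoned pass signals*

**Lemma A2.** *Let $x$ be best-fitting, with $y,w$ as in Lemma 1. Let $U$ consist of all fail labels and a nonempty set $D$ of pass signals, and put $z^U=\sum_U(x_s-y_s)$. Suppose $\|\sum_U(x_s-p_s)\|_1\le\xi$ and $z^U(\Omega^+)\le\xi$. Then for some bad state $b$, the set $D_b=\{s\in D:b_s=b\}$ is nonempty and*

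$$\sum_{s\in D_b}\big(y_s(h_s)-p_s(h_s)\big)\ge-2\xi,\qquad z^U(b)\ge\sum_{s\in D_b}w_s-3\xi.$$

*Proof.* Only pairs in the support of $p$ are observed. The good-state mass of $y$ on $U$ is therefore $\sum_Dy_s(h_s)$. By the two hypotheses, it is at least $\sum_Dp_s(h_s)-2\xi$. So the first inequality holds for some nonempty class $D_b$.

Each fail label has $y_f(b)\le p_f(b)$, and pass signals outside $D_b$ in $U$ have $y_s(b)=p_s(b)=0$. Hence

$$z^U(b)\ge\sum_{s\in D_b}\big(p_s(b)-y_s(b)\big)-\xi.$$

For $s\in D_b$ we have $p_s(b)-y_s(b)=w_s+y_s(h_s)-p_s(h_s)$. The second inequality now follows from the first. ∎

From here on, $D$ denotes the set of pass signals outside $I$.

**Lemma A3.** *Let $N\ge3M/(\kappa\rho)$. Under an optimistic rule, almost surely*

$$2\kappa N\,\pi(D)\le\sum_{s\in D}Z_s. \tag{A8}$$

*Under the uniform rule, (A8) holds almost surely on the event that there are infinitely many switches.*

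*Proof.* Assume $D\ne\emptyset$, so that at least one switch occurs. If there are infinitely many, let $t$ run through a subsequence of switching dates along which $x^t$ converges. Otherwise let $t$ be the last switching date, repeated. Call the limit $x^*$, and put $U=I^c$.

By Lemma 2, $x^*=p$ on $I$. For all late terms of the sequence, $x^t$ is best-fitting, every signal in $U$ is inactive under it, and the counts on $U$ have reached their final values.

*Step 1: every fail label is tried.* Suppose $f$ is never tried. Set $\xi=\kappa\rho/(3M)$. For late terms, $\|\sum_U(x^t_s-p_s)\|_1\le\xi$.

By Lemma 1, any redistribution of $z^U$ among the rows in $U$ that respects the row sums $w_s$ gives another best-fitting structure. In particular, we may fill the room in one row with any part of $z^U$ of the right size. There are two cases.

- If $z^U(\Omega^+)>\xi$, fill row $f$ entirely with good states. This is possible because $w_f=\pi_f\le1/N\le\xi$.
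- Otherwise, Lemma A2 gives $s\in D$ with $y_s(h_s)\ge p_s(h_s)-2\xi$ and $z^U(b_s)\ge w_s-3\xi$. Fill its room with as much of state $b_s$ as possible. Since $3\xi\le\kappa\pi_s$, the signal becomes secure.

In both cases there is a best-fitting $x'$ that agrees with $x^t$ on $I$ and has $u\cdot x'_{s'}\ge\kappa\pi_{s'}$ for some $s'\notin I$. Both objectives in Definition 1 are strictly higher at $x'$ than at $x^t$. This is a contradiction under an optimistic rule.

Under the uniform rule, let $\mathcal K$ be the best-fitting polytope. Signal $s'$ is active throughout the subset $(1-\kappa/2)x'+(\kappa/2)\mathcal K$, whose relative volume is at least $(\kappa/2)^{d|S|}$. So at infinitely many switches, some fixed $s'\notin I$ is made active with conditional probability at least this constant. By Borel–Cantelli it is active infinitely often, contradicting Lemma 2.

*Step 2: the likelihood comparison.* Repair $x^t$ on $U$ with $\epsilon\to0$. Since $x^t$ is best-fitting, (A2) gives in the limit $\sum_U\ell_s(x^*_s)\ge0$, where $\ell_s$ uses the final counts. By (A5), the signals in $D$ contribute at most $\sum_DZ_s$ to this sum. By Step 1, (A6) and (A7), the fail labels contribute at most $-2\kappa N\pi(D)$. This proves (A8). ∎

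Set $N=RM$ with an integer $R\ge3/(\kappa\rho)$. Lemma 2 gives

$$W_\alpha(p)\ge(1-\Delta)V^*-\max_\omega v(\omega)\cdot\mathbb E\pi(D). \tag{A9}$$

There are at most $d^2M$ pass signals. By (A4), the event on which (A8) holds contributes at most $2d^2/(\kappa^3R)$ to $\mathbb E\pi(D)$. For optimistic rules it now suffices to take $\Delta$ small and then $R$ large, with any $M$.

#### *The uniform rule with finitely many switches*

If there are finitely many switches, the final structure equals $p$ on $I$. Lemma A1 then excludes every pass signal from $I$. So at some switch Receivers adopted a structure with no active signal. Call this a **shutdown**. It remains to show that a shutdown is unlikely.

**Lemma A4.** *Let $X$ be uniform on $\mathcal T(w,z)$, with at most $r$ rows and $d$ columns. Let $0<\gamma\le1/2$ and $0<w_i\le z(\omega)/2$. Then*

$$\Pr\big(X_i(\omega)\ge(1-\gamma)w_i\big)\ge\gamma^d\Big(1-\frac{w_i}{z(\omega)}\Big)^{dr}.$$

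*Proof.* Put $\epsilon=w_i/z(\omega)$ and $\bar w=\sum_{j\ne i}w_j>0$. Define

$$\zeta=\epsilon z+(1-\epsilon-\gamma)X_i-(1-\gamma)w_ie_\omega.$$

This vector is nonnegative and has total mass $\epsilon\bar w$. Consider the affine map

$$X_i\mapsto\gamma X_i+(1-\gamma)w_ie_\omega,\qquad X_j\mapsto(1-\epsilon)X_j+\frac{w_j}{\bar w}\,\zeta\quad(j\ne i).$$

It preserves nonnegativity and all row and column sums. It thus maps the polytope into the event in question.

On the direction space of the polytope, the linear part acts as multiplication by $1-\epsilon$ on the subspace where row $i$ vanishes. It acts as multiplication by $\gamma$ on the quotient. These spaces have dimensions at most $dr$ and $d$. The image therefore has relative volume at least $\gamma^d(1-\epsilon)^{dr}$. ∎

Put $K=\kappa\rho N$. Call a switch **exposed** if some best-fitting $x$ has no active signal and

$$2\kappa^2\sum_{s\text{ pass}}k_{t,s}-\sum_f\ell_{t,f}(x_f)\le K. \tag{A10}$$

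Every term on the left is nonnegative and has the same value at all best-fitting structures. Whether a switch is exposed is determined before the draw. Since $\ell_t(x)\ge\ell_t(p)=0$, (A5) shows that on the event $\sum_sZ_s\le K$, a shutdown can occur only at an exposed switch. By (A4) and Markov's inequality, that event fails with probability at most $4d^2/(\kappa^3\rho R)$.

*Step 1: there are few exposed switches.* Consider a signal that is active under the structure adopted at an exposed switch. If it is a pass signal, its count is at most $K/(2\kappa^2)$. If it is a fail label $f$, then $x^t_f(b_f)/\pi_f\le1/(1+u_0)$, so its count is at most $K/\log(1+u_0)$.

Any two switches are separated by a purchase. The first purchase after an exposed switch increases a count that obeys one of these bounds. For fixed $\Delta$ and $R$, the number of exposed switches is therefore $O(|S|K)=O(M^2)$, uniformly over histories and $\alpha$.

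*Step 2: many signals can be activated.* Put $\xi=\kappa^2\rho/8$ and $\gamma=\xi/d$. We claim that at each exposed switch there are a state $\omega$ with $z(\omega)\ge\gamma$ and at least $\gamma M$ *target* signals. Each target has $0<w_s\le1/M$ and is active whenever a share at least $1-\gamma$ of its room is filled with $\omega$.

Suppose first that $z(\Omega^+)>\xi$, and choose a good $\omega$ with $z(\omega)\ge\gamma$. Apply (A6) with $U=S$ to the structure $x$ in (A10). Its left side is at least $2\kappa\rho$. By (A7) and (A10), tried labels contribute at most $K/N=\kappa\rho$. So at least $\kappa\rho N\ge\gamma M$ labels are untried. They are targets because $\gamma\le u_0/2$.

Otherwise, apply Lemma A2 with $U=S$. It gives a bad state $b$ whose set $G$ of pass signals has $\pi(G)\ge\rho$. Let

$$T=\{s\in G:\ y_s(h_s)\ge p_s(h_s)-\kappa\pi_s\}.$$

The lemma's first inequality gives $-2\xi\le\pi(T)-\kappa(\pi(G)-\pi(T))$. Hence $\pi(T)\ge\kappa\rho/2$ and $|T|\ge\gamma M$.

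Every $s\in T$ has $w_s>\kappa\pi_s$, since otherwise it would be secure under $x$. The lemma's second inequality then gives $z(b)\ge\kappa^2\rho/2-3\xi=\xi$. A signal in $T$ is secure once a share $1-\gamma$ of its room is filled with $b$. This proves the claim, with $\omega=b$.

*Step 3: the draw is very likely to activate one.* Let $M\ge4/\gamma$. Reveal $\lfloor\gamma M/2\rfloor$ target rows of the draw, one at a time. At each step, the unrevealed rows are conditionally uniform on the polytope with the remaining row and column sums. At least $\gamma/2$ of state $\omega$ remains.

Since $|S|\le(d^2+dR)M$, Lemma A4 shows that the next target is active with conditional probability at least

$$\gamma^d\Big(1-\frac2{\gamma M}\Big)^{d|S|}\ge\gamma^d\exp\Big(-\frac{4d(d^2+dR)}{\gamma}\Big)=:\beta>0.$$

The constant $\beta$ does not depend on $M$ or $\alpha$. A union bound over the exposed switches gives

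$$\Pr(\text{shutdown})\le\frac{4d^2}{\kappa^3\rho R}+O(M^2)\,(1-\beta)^{\lfloor\gamma M/2\rfloor}.$$

Under the uniform rule, $\mathbb E\pi(D)\le2d^2/(\kappa^3R)+\Pr(\text{shutdown})$. Choose $\Delta$ small, then $R$ large, then $M$ large. By (A9), $W_\alpha(p)\ge V^*-\varepsilon$ for all $\alpha$. The upper bound $V^*$ is (3). ∎

### A.5: Proof of Theorem 2

**Part (i).** Take $M=1$ and $N$ large. Choose $\Delta$ so that $\kappa\rho N=3\log N$. By Lemma A3, if $D\ne\emptyset$ then some pass signal has $Z_s\ge2\kappa\rho N$. By (A4),

$$\Pr(D\ne\emptyset)\le2d^2\kappa^{-2}N^{-3}=O(1/N).$$

So (A9) bounds the loss by $O((\log N)/N)$. The structure has at most $d^2+dN$ signals. Take $N=\lfloor(n-d^2)/d\rfloor$, and enlarge $C$ to cover small $n$.

**Part (ii).** Fix any tie-breaking rule and any structure with at most $n$ signals. Constants $c,C>0$ may change from line to line and depend only on $\alpha$, the prior and the payoffs.

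Write $q_s=x_s(H)/\pi_s$, and regard $\ell_{t,s}$ as a function of $q_s\in[0,1]$. The maximum of $\sum_s\ell_{t,s}(q_s)$ subject to $\sum_s\pi_sq_s=\mu$ is finite and concave in $\mu\in(0,1)$. Let $-\eta_t$ be a supergradient at $\mu_0$, and put

$$\phi_{t,s}(q)=\ell_{t,s}(q)+\eta_t\pi_sq.$$

A best-fitting structure maximizes each $\phi_{t,s}$ on $[0,1]$. For any $x\in\mathcal X$,

$$\max_{\mathcal X}\ell_t-\ell_t(x)=\sum_s\big[\max\phi_{t,s}-\phi_{t,s}(q_s)\big].$$

By (2), each bracket is at most $\log\alpha$ at $x^t$. Concavity of $\phi_{t,s}$ then gives

$$s\text{ active at }t\quad\Longrightarrow\quad\phi_{t,s}(q)-\phi_{t,s}(\mu^*)\le\log\alpha\ \text{ for all }q<\mu^*. \tag{A11}$$

*Step 1: $\eta_t\le Cn$ along every history.* It suffices to consider a date $t$ with $\eta_t>0$ and $\eta_t\ge\eta_{t'}$ for all $t'<t$. Let $(q_s)$ be best-fitting at $t$, and put $\bar q=(\mu_0+\mu^*)/2$.

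Take a signal with $q_s\le\bar q$. It has been tried, since otherwise $\eta_t>0$ would force $q_s=1$. Apply (A11) with $q=q_s$ at the date of its last purchase. That purchase raised $\ell_s(q_s)-\ell_s(\mu^*)$ by at most $-\log(1-\mu^*)$. Replacing the multiplier at that date by $\eta_t$ can only lower $\phi_s(q_s)-\phi_s(\mu^*)$. Hence

$$\phi_{t,s}(q_s)-\phi_{t,s}(\mu^*)\le\log\frac{\alpha}{1-\mu^*}.$$

On the other hand, $\phi_{t,s}''\le-k_{t,s}$ and $q_s$ is a maximizer. So the left side is at least $k_{t,s}(\mu^*-\bar q)^2/2$. Thus $k_{t,s}\le C$. The first-order condition $\phi'_{t,s}(q_s)\le0$ now gives

$$\eta_t\pi_s\le\frac{k_{t,s}}{1-\bar q}\le C.$$

Signals with $q_s\le\bar q$ have total probability at least $1-\mu_0/\bar q>0$. Summing over them proves $\eta_t\le Cn$.

*Step 2: the risk of abandonment.* Let $B=\{s:\theta_s\ge\mu^*\}$, $\Delta_s=\theta_s-\mu^*$ and $\epsilon_0=\frac12\min\{\mu^*,1-\mu^*\}$. Assume $n\ge1/\epsilon_0$. Take $s\in B$ with $\Delta_s\le\epsilon_0$, and put $\epsilon=\max\{\Delta_s,1/n\}$ and $\theta'=\mu^*-\epsilon$.

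Let $Y_j$ be the log-likelihood ratio of $\theta'$ against $\mu^*$ for the first $j$ draws of signal $s$. Let $\tau$ be the first $j$ with

$$Y_j>a:=\log\alpha+Cn\pi_s\epsilon,$$

where $C$ is the constant of Step 1. By (A11), $s$ cannot be active when its count equals $\tau$. So $\tau<\infty$ implies $s\notin I$.

Let $\mathbb E'$ denote expectation when the draws have parameter $\theta'$. Under that law, the increments of $Y$ are at most $1$ and have mean $\mathrm{KL}(\theta'\|\mu^*)\ge2\epsilon^2$. Wald's identity gives $\mathbb E'\tau\le(a+1)/(2\epsilon^2)$. Also,

$$\mathrm{KL}(\theta'\|\theta_s)\le\frac{(2\epsilon)^2}{\theta_s(1-\theta_s)}\le C\epsilon^2.$$

Let $\Lambda_j$ be the log-likelihood ratio of $\theta'$ against $\theta_s$. A change of measure, Jensen's inequality and Wald's identity give

$$\Pr(s\notin I)\ge\mathbb E'e^{-\Lambda_\tau}\ge\exp\big(-\mathbb E'\tau\cdot\mathrm{KL}(\theta'\|\theta_s)\big)\ge c\,e^{-Cn\pi_s\Delta_s}. \tag{A12}$$

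*Step 3: the loss.* By (3) and (A3),

$$V^*-W_\alpha(p)\ge\frac{v(L)}{\mu^*}\sum_{s\in B}\pi_s\Delta_s+\sum_{s\in B}\Pr(s\notin I)\,v\cdot p_s. \tag{A13}$$

Suppose the left side is at most $\sigma(\log n)/n$. Then $\sum_B\pi_s\Delta_s\le C\sigma(\log n)/n$. For a sufficiently small constant $\sigma$, (A12) gives $\Pr(s\notin I)\ge c\,n^{-1/2}$ for every $s\in B$ with $\Delta_s\le\epsilon_0$.

The other signals in $B$ have total probability $O((\log n)/n)$, and $\sum_Bv\cdot p_s\ge W_\alpha(p)\ge V^*-o(1)$. So the last sum in (A13) is at least $c\,n^{-1/2}$. This is a contradiction once $n$ exceeds a constant. Smaller $n$ are covered by reducing $c_\alpha$, because $W^{(n)}_\alpha$ is nondecreasing in $n$. ∎

### A.6: Proof of Proposition 2

Under any $x\in\mathcal X$, the active signals have total probability at most $\mu_0/\mu^*\le1/3$. Let $B$ be the set of signals active under $p$.

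We first show by induction that signals outside $B$ are never active. As long as they are all untried, the maximum-entropy rule gives them a common posterior. Indeed, averaging unequal posteriors would preserve feasibility and likelihood and would raise entropy. Their total probability is at least $2/3$, so the common posterior is below $\mu^*$, and they remain untried.

Under any $x\in\mathcal X$, these signals carry $L$-probability at least $2/3-\mu_0\ge\mu_0$. Suppose the first purchase after $s\in B$ reveals $L$. Before any second purchase after $s$, consider a structure $x$ with positive likelihood under which $s$ is active. Exchange all of $x_s(H)$, which is at most $\mu_0$, for $L$-probability from outside $B$. This multiplies the likelihood by at least $1/(1-\mu^*)>\alpha$. By (2), $s$ is never active again.

Thus $\Pr(s\in I)\le\theta_s$, and (3) gives $W_\alpha(p)\le\sum_s\pi_s\theta_s=\mu_0$. Under full disclosure, $p$ is best-fitting after every history. No switch occurs, and the Sender earns $\mu_0$. ∎
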